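\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb E}

\title{The Drawdown--Regret Frontier of\\Gradient-Only Online Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A wealth process lets an online learner exploit strong convexity while staying within a constant of a reference sequence on every prefix. The learner may still give back everything it has gained. We ask what regret is possible if its loss must exceed the reference's by at most $B$ on \emph{every interval}, for all convex losses. Let $G$ bound the observed gradients, and let $Z$ be the total squared distance from the reference to the comparator. For $\mu$-strongly convex losses, regret $\lambda Z/2+o(T)$ requires
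\[
B\ \ge\ G^2\int_0^1\frac{dp}{\lambda+\mu p^k},
\]
where $k=2$ under gradient-only feedback and $k=1$ if the loss difference to the reference is also observed. An explicit algorithm matches this budget up to an additive term logarithmic in $\mu/\lambda$. For large budgets, the optimal coefficient of $Z$ is therefore asymptotic to $G^2/(2B)$ without curvature and to $\pi^2G^4/(8\mu B^2)$ with curvature. One extra observed number per round makes it exponentially small. A single quadratic leader with $O(d)$ state attains the constant $\pi^2/8$ without knowing $\mu$. When the reference is adaptive gradient descent driven by the learner's own gradients, the optimal regret instead has order $\sqrt T/(\mu B)$, up to an additive logarithm.
\end{abstract}

\noindent\textbf{Declaration of generative AI use.} An AI system produced the results and text of this paper.

\section{Introduction}\label{sec:intro}

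A common way to improve an online algorithm is to keep it as a reference and bet on deviations from it. Asgari \citep{Asgari} uses this design to adapt to unknown strong convexity from one subgradient per round. A quadratic leader chooses the bets, and a positive wealth process finances them. On a domain of diameter $D$, positivity keeps the cumulative loss within $2GD$ of the reference's. Strongly convex losses still yield logarithmic regret.

This protection is measured from the first round. Accumulated wealth remains at stake, so over a later interval the learner can fall far behind the reference. We call the largest such deficit the \emph{drawdown}. A learner with drawdown at most $B$ inherits every interval guarantee of the reference, static or dynamic, at additive cost $B$. How much wealth must remain at stake for curvature to be useful?

We answer this question with four results.
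\begin{enumerate}
\item \textbf{The frontier.} Theorem~\ref{thm:frontier} identifies the budget needed for a given regret, across the whole range from linear to strongly convex losses. Under gradient-only feedback it is asymptotically exact. Curvature improves the trade-off from $1/B$ to $1/B^2$, and no further.
\item \textbf{An exponential separation between feedback models.} Logarithmic regret against every reference requires a budget of order $\sqrt{T/\log T}$ under gradient-only feedback. If the loss difference to the reference is also revealed, the required budget has order $\log T$. Both orders are attained.
\item \textbf{The sharp constant without knowing the curvature.} In Theorem~\ref{thm:unknown}, one quadratic leader and a cosine barrier attain the asymptotically optimal coefficient for every fixed positive curvature at once.
\item \textbf{The adaptive-gradient reference.} Theorem~\ref{thm:ada} determines the trade-off for the reference used in \citep{Asgari}. Every deterministic gradient-only learner with logarithmic regret, including the one proposed there, has worst-case drawdown $\Omega(\sqrt T/\log T)$ against it.
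\end{enumerate}

The obstruction is that a gradient-only learner cannot rule out linear losses. It may therefore count only its \emph{linearized} gain over the reference. At an interior optimum of a stochastic problem, that gain has mean zero, however poor the reference is. It then behaves like a random walk and eventually exhausts any budget. To obtain a restoring drift, the learner must stay away from the optimum, on the side of the reference. A relative displacement of order $1/(\mu B)$ is needed, and regret is quadratic in the displacement. Our upper and lower bounds turn this picture into two nearly identical potentials.

The sharp constants concern deterministic learners with a known bound on the observed gradients. Section~\ref{sec:related} reviews earlier work. Sections~\ref{sec:problem}--\ref{sec:guarantees} contain the model, algorithms and main statements, and Section~\ref{sec:proof} their proofs. Section~\ref{sec:ada} treats the adaptive-gradient reference, and Section~\ref{sec:discussion} lists what remains open.

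\section{Related work}\label{sec:related}

Table~\ref{tab:comparison} lists the nearest guarantees known to us.

\begin{table}[!htbp]
\centering\small
\renewcommand{\arraystretch}{1.25}
\caption{Protection against a reference, with $G=D=1$. The last three rows give the leading term for large $B$ and omit terms logarithmic in $T$. Always $Z\le T$.}
\label{tab:comparison}
\vspace{0.4em}
\begin{tabularx}{\textwidth}{@{}lllX@{}}
\toprule
Method & Protection & Losses and feedback & Regret\\
\midrule
$(\mathcal A,\mathcal B)$-Prod \citep{Sani} & $O(1)$, prefixes & Two experts & $O(\sqrt{T\log T})$\\
Quadratic leader \citep{Asgari} & $O(1)$, prefixes & $\mu>0$, gradient & $O(\log T/\mu)$\\
Discounted predictor \citep{KP,DM} & $B$, intervals & Two experts & $O(T\log T/B+B)$\\
This work & $B$, intervals & $\mu=0$, gradient & $Z/(2B)$, sharp\\
This work & $B$, intervals & $\mu>0$, gradient & $\pi^2Z/(8\mu B^2)$, sharp\\
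This work & $B$, intervals & $\mu>0$, also loss difference & $\mu Ze^{-\Theta(\mu B)}$\\
\bottomrule
\end{tabularx}
\end{table}

\subsection{Protecting a reference}

Even-Dar et al.\ \citep{EvenDar} and Sani et al.\ \citep{Sani} combine constant regret to a default strategy with sublinear regret to its competitors. The closest interval results are those of Kapralov and Panigrahy \citep{KP} and Daniely and Mansour \citep{DM}. With window length $\tau$, their two-expert method loses $O(\sqrt{\tau\log T})$ to the default on any interval. It loses the same amount to the other expert per $\tau$ rounds, which gives the entry in the table.\footnote{The overview in \citep{DM} also lists a constant bound against the default on all intervals. We read this as a prefix bound: by Theorem~\ref{thm:frontier}(b) with $\mu=0$, constant drawdown forces linear regret.}

Like those methods, ours converts a scalar state into a mixing weight through a differential equation. Our state is the drawdown itself, and the equation accounts for curvature.

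For exp-concave losses with observed values, a one-sided form of Fixed Share \citep{HW} gives an exponential trade-off. Its protection depends on exp-concavity. Ours holds for every convex loss sequence, and curvature is used only to bound regret.

\subsection{Unknown curvature and lifted leaders}

MetaGrad \citep{MetaGrad} and Maler \citep{Maler} adapt to curvature through quadratic surrogates and a grid of learning rates. Asgari \citep{Asgari} replaces the grid by one quadratic on a cone. Concurrent work of Yang et al.\ \citep{Yang} uses the same lifting and also covers exp-concave losses. These papers do not constrain drawdown. We take the lifting and its analysis through two scalar statistics from \citep{Asgari}. The rule that converts the leader into a prediction is new.

\subsection{Drawdown and finite buffers in stochastic control}

Grossman and Zhou \citep{GZ} study investment under a drawdown constraint, with exposure proportional to the remaining cushion. Our rule has this form when $\mu=0$. Inverse-square trade-offs are familiar from the power--delay law of Berry and Gallager \citep{BG}. Drift control in a finite buffer leads to first-order equations of the type used here \citep{AHS}. Those results assume a stochastic model. Our upper bounds hold for individual sequences in any dimension, and the inverse-square law arises from the restriction on feedback.

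\section{Problem formulation}\label{sec:problem}

Let $K\subseteq\mathbb R^d$ be closed and convex, with diameter at most $D$. In round $t$ the learner sees a reference point $z_t\in K$ and plays $x_t\in K$. It then observes a subgradient $g_t\in\partial f_t(x_t)$ of a convex loss, with $\|g_t\|\le G$. The bounds $G$ and $D$ are known. A gradient bound is unavoidable here: without one, any play $x_t\ne z_t$ could exceed the budget in one round. We translate and rescale so that
\[
0\in K,\qquad G=D=1.
\]
Norms are Euclidean, $\Pi_K$ is projection onto $K$, and $(s)_+=\max\{s,0\}$. For $u\in K$, put
\begin{align*}
\mathcal R_T(u)&=\sum_{t\le T}[f_t(x_t)-f_t(u)],&
\mathcal L_T(u)&=\sum_{t\le T}\ip{g_t}{x_t-u},\\
V_T(u)&=\sum_{t\le T}\|x_t-u\|^2,&
Z_T(u)&=\sum_{t\le T}\|z_t-u\|^2.
\end{align*}
If all losses are $\mu$-strongly convex, with $\mu\ge0$, then
\begin{equation}\label{eq:sc}
\mathcal R_T(u)\le\mathcal L_T(u)-\tfrac\mu2V_T(u).
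\end{equation}

A learner is \emph{$B$-safe} if, for all references, all convex losses as above, and all intervals $I$,
\[
\sum_{t\in I}[f_t(x_t)-f_t(z_t)]\le B.
\]
We index the two feedback models by the exponent that they produce. In the \emph{gradient-only} model, $k=2$, the learner observes only $g_t$. In the \emph{loss-difference} model, $k=1$, it also observes $f_t(x_t)-f_t(z_t)$. Define the observable quantities
\begin{equation}\label{eq:state}
\Delta_t=\begin{cases}\ip{g_t}{x_t-z_t},&k=2,\\ f_t(x_t)-f_t(z_t),&k=1,\end{cases}
\qquad s_0=0,\qquad s_t=(s_{t-1}+\Delta_t)_+.
\end{equation}
Thus $s_t$ is the largest sum of the $\Delta_i$ over a possibly empty interval ending at $t$.

\emph{A learner is $B$-safe if and only if $s_t\le B$ in every run.} For $k=1$ this is the definition. For $k=2$, sufficiency follows from convexity. For necessity, replace each loss by $x\mapsto\ip{g_t}{x}$. The feedback and plays do not change, and $\Delta_t$ becomes the true loss difference.

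Learners are deterministic unless stated otherwise. A loss sequence constructed from their plays can therefore be regarded as fixed in advance.

\section{Two rules for spending the budget}\label{sec:algorithm}

\subsection{A mixing rule for known curvature}

Fix $k\in\{1,2\}$, $\lambda>0$ and $\mu\ge0$. Write
\[
\eta(p)=\lambda+\mu p^k,\qquad \kappa=\lambda+\mu,\qquad
\Lambda=\log\frac{e\kappa}{\lambda},\qquad
\boxed{\mathsf B_k(\lambda,\mu)=\int_0^1\frac{dp}{\eta(p)}.}
\]
The weight on the reference is the inverse of the increasing function
\[
S(p)=\int_0^p\frac{dr}{\eta(r)}+2\log\frac{\eta(p)}\lambda+p,\qquad 0\le p\le1.
\]
The last two terms pay for discrete time. Starting from $y_1=0$, set
\begin{equation}\label{eq:mix}
\boxed{\begin{aligned}
p_t&=S^{-1}(s_{t-1}),\qquad x_t=p_tz_t+(1-p_t)y_t,\\
y_{t+1}&=\Pi_K\Big(y_t-\frac{g_t+\mu(y_t-x_t)+\lambda(y_t-z_t)}{\kappa t}\Big).
\end{aligned}}
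\end{equation}

\subsection{A quadratic leader for unknown curvature}

This rule uses gradient-only feedback, and its only parameter is $B>1$. Put $\omega=\pi/(2B)$ and $\mathcal C=\{(ay,a):y\in K,\ 0\le a\le1\}$. Define
\[
\varphi_t(v,a)=\ip{g_t}{v-ax_t}+\tfrac12\|v-ax_t\|^2,\qquad
Q_t(v,a)=\tfrac12(\|v\|^2+a^2)+\sum_{i\le t}\varphi_i(v,a).
\]
Round $t$ has three steps.
\begin{enumerate}
\item Let $(a_ty_t,a_t)$ minimize $Q_{t-1}$ on $\mathcal C$, taking $y_t=z_t$ if $a_t=0$. Put $\delta_t=\|y_t-z_t\|$.
\item Find $b_t\in[0,\delta_t]$ satisfying
\begin{equation}\label{eq:tan}
\boxed{\tan(\omega s_{t-1})\tan(\omega b_t)=\tanh\big(a_t(\delta_t-b_t)\big).}
\end{equation}
\item Play the point $x_t$ of the segment $[z_t,y_t]$ at distance $b_t$ from $z_t$. Update $s_t$ and $Q_t$.
\end{enumerate}
Suppose $s_{t-1}<B$ and $\delta_t>0$. As $b_t$ grows, the left side of \eqref{eq:tan} is nondecreasing from zero and the right side strictly decreases to zero. Hence the solution exists and is unique. The quadratic is determined by $t$ and the sums of $g_i$, $x_i$, $\ip{g_i}{x_i}$ and $\|x_i\|^2$, so the state has size $O(d)$.

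\section{Regret guarantees}\label{sec:guarantees}

\begin{theorem}[Drawdown--regret frontier]\label{thm:frontier}
Fix $k\in\{1,2\}$, $\lambda>0$ and $\mu\ge0$.

\textup{(a)} If $\kappa\le1$, rule \eqref{eq:mix} is $(\mathsf B_k+2\Lambda)$-safe. On $\mu$-strongly convex losses it satisfies, for all references, $T$ and $u\in K$,
\begin{equation}\label{eq:upper}
\boxed{\mathcal R_T(u)\le\frac\lambda2Z_T(u)+\frac2\kappa\log(eT).}
\end{equation}

\textup{(b)} Let $K$ be an interval and $u\in K$. Suppose $\mu\le1/2$, $0<\varepsilon\le1$, $\kappa\varepsilon\le1/120$, and
\[
0\le B\le\mathsf B_k-23\varepsilon\Lambda.
\]
For every $B$-safe learner and every reference with $|z_t-u|\le\varepsilon$, there are $\mu$-strongly convex losses such that, for all $T$,
\begin{equation}\label{eq:lower}
\boxed{\mathcal R_T(u)\ge\frac\lambda2Z_T(u)-\frac2\kappa\log\frac1{\lambda\varepsilon}.}
\end{equation}
For $k=1$ this holds even if the learner observes the whole loss function.
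\end{theorem}

Let $B_k^*(\lambda,\mu)$ be the infimum of the budgets $B$ for which, on every normalized domain, some $B$-safe learner guarantees $\mathcal R_T(u)\le\lambda Z_T(u)/2+o(T)$ on $\mu$-strongly convex losses.

\begin{corollary}[The required budget]\label{cor:budget}
If $\mu\le1/2$ and $\kappa\le1$, then $\mathsf B_k\le B_k^*\le\mathsf B_k+2\Lambda$.
\end{corollary}
\begin{proof}
Part (a) gives the upper bound. If $B<\mathsf B_k(\lambda,\mu)$, part (b) applies with some $\lambda'>\lambda$ and a small $\varepsilon$. Take $K=[0,1]$, $u=0$ and $z_t=\varepsilon$. Regret then exceeds $\lambda Z_T(u)/2$ by at least $(\lambda'-\lambda)\varepsilon^2T/2-O(1)$.
\end{proof}

\begin{theorem}[Unknown curvature]\label{thm:unknown}
Let $B>1$ and $\nu=\tan(\pi/(2B))$. Rule \eqref{eq:tan} is $B$-safe. For all references, $T$, $u\in K$ and $a\in(0,1]$,
\begin{equation}\label{eq:master}
\mathcal L_T(u)\le\frac a2V_T(u)+\frac{\nu^2}{2a}\sum_{t\le T}\|x_t-z_t\|^2+a+\frac{4\log(1+T)}a.
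\end{equation}
If $f_t$ is $\mu_t$-strongly convex with $\mu_t\ge0$, then for every $\mu\in(2\nu,1]$,
\begin{equation}\label{eq:unknown}
\boxed{\mathcal R_T(u)\le\frac{\nu^2}{2(\mu-2\nu)}Z_T(u)+\mu+\frac{8\log(1+T)}\mu+\frac12\sum_{t\le T}(\mu-\mu_t)_+.}
\end{equation}
For all convex losses, $\mathcal R_T(u)\le\sqrt{(T+2)(\nu^2T+8\log(1+T))}$.
\end{theorem}

\subsection{Original coordinates and interpretation}

Both integrals equal $1/\lambda$ at $\mu=0$. For $\mu>0$,
\[
\mathsf B_2=\frac{\arctan\sqrt{\mu/\lambda}}{\sqrt{\lambda\mu}},\qquad
\mathsf B_1=\frac1\mu\log\Big(1+\frac\mu\lambda\Big).
\]
As $\lambda\downarrow0$, the gap $2\Lambda$ is $o(\mathsf B_2)$. It also equals $2\mu\mathsf B_1+2$.

In original units, the budget is $\widehat B=GDB$ and the curvature is $\widehat\mu=G\mu/D$. Fix $\mu\le1/2$ and let $B\to\infty$. By Corollary~\ref{cor:budget}, the best coefficient of the reference's total squared distance is
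\[
\begin{cases}
(1+o(1))\,G^2/(2\widehat B),&\widehat\mu=0,\\[1mm]
(1+o(1))\,\pi^2G^4/(8\widehat\mu\widehat B^2),&\widehat\mu>0,\text{ gradient-only feedback},\\[1mm]
\widehat\mu\exp\big(-\Theta(\widehat\mu\widehat B/G^2)\big),&\widehat\mu>0,\text{ loss-difference feedback}.
\end{cases}
\]
Since $\nu\sim\pi/(2B)$, inequality \eqref{eq:unknown} attains the middle line without knowing the curvature.

Now fix $\mu\in(0,1/2]$ and let the budget depend on the horizon. Apply Theorem~\ref{thm:frontier} with $\lambda=C\log T/T$ and $\varepsilon=1/120$. Part (a) gives regret $O(\log T)$. For large $C$, part (b) exceeds any prescribed multiple of $\log T$. The smallest budget permitting logarithmic regret against every reference thus has order
\[
\sqrt{T/\log T}\quad(k=2),\qquad\qquad \log T\quad(k=1).
\]

\section{Proofs of the main theorems}\label{sec:proof}

\subsection{Safety and the mixing potential}

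Consider rule \eqref{eq:mix}. If $p_t<1$, convexity gives
\[
\Delta_t\le\ip{g_t}{x_t-z_t}\le1-p_t<S(1)-S(p_t).
\]
By induction, $s_t<S(1)\le\mathsf B_k+2\Lambda$. The rule is therefore well defined and safe.

Define a convex, nondecreasing $C^1$ function on $(-\infty,S(1))$ by
\begin{equation}\label{eq:F}
F(s)=0\quad(s\le0),\qquad F'(S(p))=\frac p{1-p}\quad(0\le p<1).
\end{equation}
We claim that, for $s=S(p)$ and $\Delta\le1-p$,
\begin{equation}\label{eq:smooth}
F(s+\Delta)\le F(s)+\frac{p\Delta}{1-p}+\frac{\eta(p)\Delta^2}{2c(1-p)^2},
\end{equation}
where $c=1+2\mu$ if $k=1$ and $\Delta<0$, and $c=1$ otherwise.

First take $0\le\tau\le1-p$ and write $s+\tau=S(r)$. Put $A=(r-p)/\eta(p)$ and $l=\log(\eta(r)/\eta(p))\ge0$. Since $\eta$ is nondecreasing,
\[
1\ge\tau-(r-p)\ge Ae^{-l}+l.
\]
Because $e^{-l}+l\ge1$, this forces $A\le1$. Then $Ae^{-l}+l\ge A+(1-A)l\ge A$, so
\[
A\le\tau-(r-p)\le\tau\,\frac{1-r}{1-p},\qquad
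F'(s+\tau)-F'(s)=\frac{A\eta(p)}{(1-r)(1-p)}\le\frac{\eta(p)\tau}{(1-p)^2}.
\]
For a step to the left, take $\tau\ge0$ and write $(s-\tau)_+=S(r)$. On $[r,p]$ we have $S'\ge(1+2\eta')/\eta\ge c/\eta(p)$. Hence
\[
F'(s)-F'(s-\tau)=\frac{p-r}{(1-p)(1-r)}\le\frac{\eta(p)\tau}{c(1-p)^2}.
\]
Integrating in $\tau$ proves \eqref{eq:smooth}.

\subsection{The upper bound for known curvature}

Suppose the losses are $\mu$-strongly convex. Drop the round index, and put $\delta=\|y-z\|$ and $\chi=\ip g{y-z}$, so $|\chi|\le\delta\le1$. In both models,
\begin{equation}\label{eq:step}
F(s_t)-F(s_{t-1})\le p\chi+\tfrac12(\lambda+\mu p^2)\delta^2.
\end{equation}
For $k=2$, this is \eqref{eq:smooth} with $\Delta=(1-p)\chi$, since $F((s)_+)=F(s)$. For $k=1$, strong convexity gives $\Delta_t\le(1-p)\widetilde\chi$, where
\[
\widetilde\chi=\chi-\tfrac\mu2(1-p)\delta^2\in[-(1+\mu/2)\delta,\ \delta].
\]
As $(1+\mu/2)^2\le1+2\mu$, monotonicity of $F$ and \eqref{eq:smooth} bound the increment by $p\widetilde\chi+(\lambda+\mu p)\delta^2/2$. This equals the right side of \eqref{eq:step}.

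Since $y_t-x_t=p_t(y_t-z_t)$, that right side is $h_t(y_t)$, where
\[
h_t(y)=\ip{g_t}{y-x_t}+\tfrac\mu2\|y-x_t\|^2+\tfrac\lambda2\|y-z_t\|^2.
\]
Consequently $\sum_th_t(y_t)\ge F(s_T)\ge0$.

The functions $h_t$ are $\kappa$-strongly convex, with gradient norms at most $1+\kappa\le2$ on $K$. The sequence $y_t$ is projected gradient descent on them with steps $1/(\kappa t)$. For gradient norms at most $\Gamma$, this method has regret at most $\Gamma^2\log(eT)/(2\kappa)$ \citep[Theorem~1]{HAK}. Thus $-\sum_th_t(u)\le2\log(eT)/\kappa$. Finally, \eqref{eq:sc} says that $\mathcal R_T(u)\le\lambda Z_T(u)/2-\sum_th_t(u)$. This proves Theorem~\ref{thm:frontier}(a).

\subsection{The matching adversary}

Translate the interval so that $u=0$. The adversary uses the same construction, with a discrete-time correction of the opposite sign. Let $m=\eta+\eta'$, so that $m\le3\kappa$ and $0\le m'\le4\mu$. Define
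\[
\underline S(q)=\int_0^q\frac{1-20\varepsilon m(r)}{\eta(r)}\,dr.
\]
The numerator lies in $[1/2,1]$, and $\underline S(1)=\mathsf B_k-20\varepsilon\Lambda\ge B+3\varepsilon$. Define $\underline F$ from $\underline S$ as in \eqref{eq:F}. Then
\begin{equation}\label{eq:second}
\underline F''(\underline S(r))=\frac{\eta(r)}{(1-r)^2(1-20\varepsilon m(r))}.
\end{equation}

In round $t$, write $x=x_t$, $z=z_t$, $\Delta=\Delta_t$, and $\sigma=s_{t-1}+2\varepsilon=\underline S(q)$. Choose
\[
w=\frac{x-qz}{1-q},\qquad g=\operatorname{sign}w,\qquad
f(v)=g(v-x)+\tfrac\mu2(v-x)^2,
\]
with $g=1$ if $w=0$. Safety gives $\sigma+\Delta\le B+2\varepsilon$, so this point lies in the domain of $\underline F$. We will show that
\begin{equation}\label{eq:advstep}
f(x)-f(0)+\underline F(\sigma+\Delta)-\underline F(\sigma)\ge\tfrac\lambda2z^2.
\end{equation}

\emph{First-order terms.} We have $x-z=(1-q)(w-z)$, and $(1-q)|w|=|x-qz|\le1$ because $qz\in K$. Direct expansion gives
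\begin{align*}
gx+\tfrac q{1-q}\,g(x-z)&=|w|,\\
x^2=q^2z^2+(1-q)w(x+qz)&\le q^2z^2+2|w|,\\
x^2+\tfrac q{1-q}(x-z)^2=qz^2+(1-q)w^2&\le qz^2+|w|.
\end{align*}
Now $f(x)-f(0)=gx-\mu x^2/2$. For $k=2$, use the second line with $\Delta=g(x-z)$. For $k=1$, use the third with $\Delta=g(x-z)-\mu(x-z)^2/2$. Since $\mu\le1/2$, both cases yield
\[
f(x)-f(0)+\underline F'(\sigma)\Delta\ge\tfrac12|w|-\tfrac\mu2q^kz^2.
\]
Let $\mathcal E=\underline F(\sigma+\Delta)-\underline F(\sigma)-\underline F'(\sigma)\Delta\ge0$. To prove \eqref{eq:advstep}, it suffices to show $|w|+2\mathcal E\ge\eta(q)z^2$.

\emph{The remainder.} We may assume $|w|<\eta(q)z^2$, and hence $|w|\le\varepsilon\eta(q)|z|$. Then $|x-z|$ equals $(1-q)|z|$ times a factor within $\varepsilon\eta(q)$ of one. For $k=2$, $|\Delta|=|x-z|$. For $k=1$, there is a further factor within $\varepsilon\mu=\varepsilon\eta'(q)$ of one. Therefore
\begin{equation}\label{eq:size}
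(1-q)|z|\,(1-\varepsilon m(q))\le|\Delta|\le2\varepsilon(1-q).
\end{equation}
Every point between $\sigma$ and $\sigma+\Delta$ is thus nonnegative and has the form $\underline S(r)$. If $r\le q$, then $\underline S'\ge1/(2\eta(q))$ on $[r,q]$, so $q-r\le4\varepsilon\eta(q)(1-q)$. Using convexity of $\eta$ and $m'\le4\mu$, we obtain
\[
\frac{1-q}{1-r}\ge1-4\varepsilon\eta(q),\qquad
\frac{\eta(r)}{\eta(q)}\ge1-4\varepsilon\eta'(q),\qquad
\frac{m(r)}{m(q)}\ge1-16\mu\varepsilon\ge\frac12.
\]
These inequalities are immediate when $r\ge q$. Taylor's theorem, \eqref{eq:second} and \eqref{eq:size} now give
\[
2\mathcal E\ge\eta(q)z^2\,
\frac{(1-8\varepsilon m(q))(1-\varepsilon m(q))^2}{1-10\varepsilon m(q)}\ge\eta(q)z^2.
\]
This proves \eqref{eq:advstep}.

\emph{Summation.} Since $s_t+2\varepsilon\ge\sigma+\Delta$ and $\underline F$ is nonnegative and nondecreasing,
\[
\mathcal R_T(0)\ge\tfrac\lambda2Z_T(0)-\underline F(B+2\varepsilon).
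\]
Write $B+2\varepsilon=\underline S(\bar q)$. From $\underline S(1)-\underline S(\bar q)\ge\varepsilon$ and $\underline S'\le1/\lambda$, we get $1-\bar q\ge\lambda\varepsilon$. Use $r/(1-r)=r+r^2/(1-r)$ and $\eta(r)\ge\lambda+\mu r^2\ge\kappa r^2$ to find
\[
\underline F(B+2\varepsilon)
\le\int_0^1\frac{r\,dr}{\lambda+\mu r^2}+\frac1\kappa\int_0^{\bar q}\frac{dr}{1-r}
\le\frac\Lambda{2\kappa}+\frac1\kappa\log\frac1{\lambda\varepsilon}.
\]
For $\mu>0$, the first integral is $\log(\kappa/\lambda)/(2\mu)$, and its bound follows from $(\lambda/\mu)\log(1+\mu/\lambda)\le1$. For $\mu=0$ the bound is an equality. Finally, $e\kappa\varepsilon\le1$ implies $\Lambda\le\log(1/(\lambda\varepsilon))$, proving \eqref{eq:lower}. The only property of the learner that we used is $s_t\le B$, so the full-information claim follows too. This completes the proof of Theorem~\ref{thm:frontier}.

\subsection{Stability of the quadratic leader}

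Write $\varphi_t^*=\varphi_t(a_ty_t,a_t)$. For any plays $x_t\in K$, any $u\in K$ and any $a\in(0,1]$, we claim that
\begin{equation}\label{eq:leader}
a\mathcal L_T(u)\le\frac{a^2}2V_T(u)+a^2+4\log(1+T)-\sum_{t\le T}\varphi_t^*.
\end{equation}
The argument is a simplified form of the one in \citep{Asgari}. The Hessian of $Q_t$ has quadratic form $(t+1)\|v-a\bar x_t\|^2+\rho_ta^2$, where
\[
\bar x_t=\frac1{t+1}\sum_{i\le t}x_i,\qquad
\rho_t=1+\sum_{i\le t}\|x_i\|^2-(t+1)\|\bar x_t\|^2.
\]
Here $\rho_0=1$, $\rho_T\le1+T$, and $\rho_t-\rho_{t-1}=(1+1/t)\|x_t-\bar x_t\|^2$.

The derivative of $\varphi_t$ at the leader is the linear map
\[
(v,a)\mapsto\ip n{v-a\bar x_t}-a\ip n{x_t-\bar x_t},\qquad n=g_t+a_t(y_t-x_t),\quad\|n\|\le2.
\]
Expand $Q_t$ about the leader. The linear term of $Q_{t-1}$ is nonnegative on $\mathcal C$ by optimality. Minimizing the other terms without constraints gives
\[
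\min_{\mathcal C}Q_t\ge\min_{\mathcal C}Q_{t-1}+\varphi_t^*-\frac2{t+1}-\frac{2(\rho_t-\rho_{t-1})}{\rho_t}.
\]
Each subtracted term sums to at most $2\log(1+T)$. Also $\min_{\mathcal C}Q_0=0$ and
\[
\min_{\mathcal C}Q_T\le Q_T(au,a)\le a^2-a\mathcal L_T(u)+\tfrac12a^2V_T(u).
\]
Together these prove \eqref{eq:leader}.

\subsection{The cosine barrier and curvature cancellation}

Consider one round of \eqref{eq:tan}, with $s=s_{t-1}<B$ and $b=b_t$. Put $r=a_t(\delta_t-b)$ and $\zeta=\ip{g_t}{y_t-z_t}/\delta_t\in[-1,1]$, taking $\zeta=0$ if $\delta_t=0$. Then
\begin{equation}\label{eq:zeta}
\Delta_t=\zeta b,\qquad\varphi_t^*=\zeta r+r^2/2.
\end{equation}
The addition formula and \eqref{eq:tan} give the identity
\[
\cos(\omega(s\pm b))=\cos(\omega s)\cos(\omega b)\,\frac{e^{\mp r}}{\cosh r}>0.
\]
Since $0\le\omega(s+b)<\pi$, it follows that $s+b<B$. Thus $s_t<B$, and safety follows by induction.

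Let $\Phi(s)=-\log\cos(\omega s)$ on $(-B,B)$. The identity becomes
\[
\Phi(s\pm b)-\Phi(s)=\pm r+\log\cosh r+\Phi(b).
\]
We have $\log\cosh r\le r^2/2$. Convexity of the tangent and $b\le1$ give $\Phi(b)\le\tan^2(\omega b)/2\le\nu^2b^2/2$. Moreover, $\Phi$ is convex and $\Phi((\xi)_+)\le\Phi(\xi)$. Interpolating between $s-b$ and $s+b$ therefore yields
\[
\Phi(s_t)-\Phi(s_{t-1})\le\varphi_t^*+\tfrac12\nu^2\|x_t-z_t\|^2.
\]
Sum this inequality, use $\Phi(s_T)\ge0=\Phi(s_0)$, and substitute into \eqref{eq:leader}. This proves \eqref{eq:master}.

For \eqref{eq:unknown}, take $a=\mu-\nu$, so that $a>\mu/2>\nu$. By Cauchy--Schwarz,
\[
\|x_t-z_t\|^2\le\frac a\nu\|x_t-u\|^2+\frac a{a-\nu}\|z_t-u\|^2.
\]
After substitution in \eqref{eq:master}, the coefficients of $V_T(u)$ and $Z_T(u)$ are $\mu/2$ and $\nu^2/(2(\mu-2\nu))$. Subtract $\sum_t\mu_t\|x_t-u\|^2/2$ and use $\|x_t-u\|\le1$.

For the convex bound, replace both sums of squared distances in \eqref{eq:master} by $T$ and minimize over $a>0$. If the minimizer exceeds one, the claimed bound exceeds $T$ and holds trivially. Theorem~\ref{thm:unknown} follows.

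\section{The adaptive-gradient reference}\label{sec:ada}

The reference in \citep{Asgari} is driven by the gradients at the learner's plays:
\begin{equation}\label{eq:ada}
z_1=0,\qquad z_{t+1}=\Pi_K\bigg(z_t-\frac{g_t}{\sqrt{2\sum_{i\le t}\|g_i\|^2}}\bigg),
\end{equation}
with no update while all gradients are zero. It satisfies $\sum_{t\le T}\ip{g_t}{z_t-u}\le\sqrt{2T}$ for all $u\in K$ \citep[Section~6.2]{Asgari}. For this reference it is enough to cap the wealth at $B$. Keep the quadratic leader, and replace \eqref{eq:tan} by
\begin{equation}\label{eq:cap}
b_t=(B-s_{t-1})\tanh\big(a_t(\delta_t-b_t)\big).
\end{equation}

\begin{theorem}[Capped wealth is order-optimal]\label{thm:ada}
Let $0<\mu\le1$, and use the reference \eqref{eq:ada}.

\textup{(a)} For $B>0$, rule \eqref{eq:cap} is $B$-safe. Without knowing $\mu$, it guarantees on $\mu$-strongly convex losses that
\[
\mathcal R_T(u)\le\frac{\sqrt{2T}}{\mu B}+\frac{1+4\log(1+T)}\mu+\mu.
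\]

\textup{(b)} Let $K=[-1/2,1/2]$, $T\ge4$ and $B\ge2/\mu$. Suppose a gradient-only learner has drawdown at most $B$ against this reference during the first $T$ rounds, for all convex losses. Then some $\mu$-strongly convex sequence gives
\[
\mathcal R_T(0)\ge\frac{\sqrt T}{1600\,\mu B}-\frac1{8\mu}.
\]
\end{theorem}

For fixed $\mu$, the algorithm of \citep{Asgari} has regret $O(\log T)$. By part (b), there are losses and an interval on which it trails its own reference by $\Omega(\sqrt T/\log T)$. No other deterministic gradient-only prediction rule with logarithmic regret can avoid this.

\begin{proof}
(a) Put $W_t=B-s_t$, and keep the notation of \eqref{eq:zeta}. Equation \eqref{eq:cap} has a unique solution when $W_{t-1}>0$, and gives $W_{t-1}\mp b=W_{t-1}e^{\mp r}/\cosh r>0$. This proves safety. Concavity of the logarithm gives
\[
\log(W_{t-1}-\Delta_t)\ge\log W_{t-1}-\varphi_t^*.
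\]
The discarded wealth $j_t=s_t-s_{t-1}-\Delta_t\ge0$ is positive only when $W_t=B$. Hence $\log(W_{t-1}-\Delta_t)=\log(W_t+j_t)\le\log W_t+j_t/B$. Since $W_T\le W_0$,
\[
-\sum_t\varphi_t^*\le\frac{s_T-\sum_t\Delta_t}B\le1+\frac{\sqrt{2T}-\mathcal L_T(u)}B.
\]
We may assume $\mathcal L_T(u)\ge0$. Now apply \eqref{eq:leader} with $a=\mu$, followed by \eqref{eq:sc}.

(b) Draw $g_t\in\{-1,1\}$ with conditional mean $\mu x_t$, and let $f_t(v)=g_t(v-x_t)+\mu(v-x_t)^2/2$. Define
\[
V=\E V_T(0),\qquad Z=\E Z_T(0),\qquad Y=\E\sum_t(x_t-z_t)^2,\qquad M=1+2\mu\sqrt V.
\]
Then $\E\mathcal R_T(0)=\mu V/2$. The reference depends only on the gradients, so replacing the losses by their linearizations again shows that $s_t\le B$.

Square the inequality $s_t+1\ge s_{t-1}+1+\Delta_t\ge0$, take expectations and sum. Cauchy--Schwarz gives
\begin{equation}\label{eq:moment}
(B+1)^2\ge Y-2(B+1)\mu\sqrt{VY}.
\end{equation}
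Thus $\sqrt Y\le(B+1)M$. Since $B\ge2/\mu$,
\begin{equation}\label{eq:Zupper}
\sqrt Z\le\sqrt Y+\sqrt V\le\Big(B+1+\frac1{2\mu}\Big)M\le2BM.
\end{equation}

Next we show that the reference wanders when the learner stays near zero. Let $\psi(z)=1-\cos(2\pi z)$, so $0\le\psi(z)\le2\pi^2z^2$. The endpoints of $K$ maximize $\psi$, so projection cannot decrease it. The step size is $\gamma_t=1/\sqrt{2t}$. For $T/2\le t<T$, we have $\gamma_t\le T^{-1/2}$ and $4/T\le\psi(\gamma_t)\le2\pi^2/T$. Writing $\E_t$ for expectation over $g_t$, the addition formula gives
\begin{align*}
\E_t\psi(z_{t+1})-\psi(z_t)
&\ge(1-\psi(z_t))\psi(\gamma_t)-4\pi^2\mu\gamma_t|x_tz_t|\\
&\ge\frac4T-\frac{4\pi^4}Tz_t^2-\frac{4\pi^2\mu}{\sqrt T}|x_tz_t|.
\end{align*}
Multiply by $T-t$, take expectations and sum over these rounds. The weights are at most $T/2$ and total at least $T^2/12$. Summation by parts bounds the left side by $2\pi^2Z$. Therefore
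\[
T/3\le(2\pi^2+2\pi^4)Z+2\pi^2\mu\sqrt{TVZ}.
\]
With $X=M\sqrt{Z/T}$, this implies $1/3\le215X^2+\pi^2X$, and so $X\ge1/50$. Combining this with \eqref{eq:Zupper},
\[
\frac{\sqrt T}{100B}\le M^2\le2+8\mu^2V=2+16\mu\,\E\mathcal R_T(0).
\]
Some realization has regret at least this expectation.
\end{proof}

\subsection{Independent losses and randomized learners}

The inverse-square obstruction already occurs for independent smooth losses. On the same interval, take $z_t=1/2$ and $f_t(x)=\mu x^2/2+\xi_tx/2$, with independent uniform signs $\xi_t$. These losses are $1$-Lipschitz. Their gradients have conditional mean $\mu x_t$ and conditional second moment at least $1/4$.

Inequality \eqref{eq:moment} then holds with its first $Y$ replaced by $Y/4$, giving $\sqrt Y\le4(B+1)M$. For $B\ge2/\mu$, we obtain $\sqrt T/2=\sqrt Z\le7BM$. Consequently every $B$-safe gradient-only learner satisfies
\[
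\E\mathcal R_T(0)\ge\frac1{16\mu}\Big(\frac T{196B^2}-2\Big).
\]
This loss distribution does not depend on the learner. The bound therefore also covers randomized learners that are safe for every value of their random seed.

\section{Discussion and limitations}\label{sec:discussion}

Without a drawdown constraint, one subgradient per round gives the same regret orders as full information for convex and strongly convex losses. Prefix protection is also compatible with logarithmic regret. Interval protection separates the feedback models exponentially, because a gradient-only learner cannot verify the part of its advantage that comes from curvature.

The sharpness claims have three limits. The gradient-only frontier is asymptotically exact, but for loss-difference feedback the budget is determined only within a factor $1+2\mu$ and an additive constant. The rule for unknown curvature is sharp when $\mu B\to\infty$; at $\mu=0$ its bound is expressed through $T$ rather than $Z_T$ and loses a factor $\pi$. Finally, the constants refer to a bound on the observed gradients. We also assume that projections, quadratic minimizations and scalar equations are solved exactly.

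It remains open whether one learner can attain the frontier for all curvatures of order $1/B$ simultaneously. We also have not determined the frontier when the drawdown constraint may fail with small probability.

\end{document}
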